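# Knapsack Problems with Conflict and Forcing Graphs: Which Approximation Schemes Survive Decomposition?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the knapsack problem with a conflict graph (KCG) or a forcing graph (KFG). Splitting the graph along modules and clique separators, in any order, ends with *prime atoms*. We ask whether a PTAS for the prime atoms yields a PTAS for the whole graph.

If the prime atoms are $H$-minor free, we approximate KCG in polynomial time within $1+\gamma/\log\log n$ for every fixed $\gamma>0$. We also give an approximation scheme whose running time is $2^{2^{O(1/\varepsilon)}}$ times a polynomial. Under the Gap Exponential Time Hypothesis (Gap-ETH), both the order of the error term and the double exponential are optimal, already for unweighted independent set with planar prime atoms.

More generally, consider Baker-type schemes that remove a $1/r$ fraction of the vertices to reach treewidth $O(f(r))$. If $f(r)=O(r\log r)$, a PTAS always survives. If $f(r)/(r\log r)\to\infty$, then under Gap-ETH there is a class with such a scheme for which no constant ratio survives.

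For KFG the errors do not accumulate. With planar prime atoms and the capacity increased by a factor $1+\varepsilon$, the optimal profit can be reached in time $2^{O(1/\varepsilon)}$ times a polynomial.

*Keywords:* knapsack problem, conflict graph, forcing graph, modular decomposition, clique separator, approximation scheme

## 1. Introduction

Let $G=(V,E)$ be a graph whose $n$ vertices are items with nonnegative integer profits $p_v$ and weights $w_v$, and let $c>0$ be a capacity. The knapsack problems with conflict graph and with forcing graph are

$$
\begin{aligned}
(KCG)\qquad&\max\{p(I)\mid I \text{ is an independent set of } G,\ w(I)\le c\},\\
(KFG)\qquad&\max\{p(S)\mid S \text{ is a vertex cover of } G,\ w(S)\le c\}.
\end{aligned}
$$

The first contains the maximum independent set problem (MIS) and its weighted version (MWIS).

Pferschy and Schauer [22] obtained two results for KCG by unrelated methods. One lifts pseudopolynomial algorithms, and hence FPTASs, through a modular decomposition followed by a clique separator decomposition. The other is a PTAS on $H$-minor free graphs. We ask whether the two can be combined: *what can be guaranteed when the pieces of the decomposition admit only a PTAS?* The difficulty is that an error is made in every piece, and pieces can be deeply nested.

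The graphs in question include all complete bipartite graphs. They therefore lie outside the extensions of Baker's technique [1] to fractionally treewidth-fragile classes [12] and to fractionally tree-independence-number-fragile classes [14]. General results for dense graphs give weaker guarantees. Bergé et al. [3] approximate MIS within $n^{O(1/\log\log n)}$ on classes of effectively bounded twin-width, and Bonnet and Chang [4] give a quasipolynomial scheme for MWIS on classes excluding an induced minor.

On the negative side, Marx [18] showed that the single-exponential dependence on $1/\varepsilon$ for planar MIS is essentially optimal under ETH. Bonnet, Dumas and Duron [5] proved ETH-hardness of approximation at bounded twin-width by taking lexicographic powers of subdivided graphs. Our lower bounds combine the constructions of [5] and [18], with parameters chosen to meet our upper bounds.

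We prove the following.

1. In Section 2 we give a dynamic program that allows modules and clique separators to alternate arbitrarily. This was left open for KCG in [22, Sec. 3.2]; see [6, 7] for the background. We obtain FPTASs for KCG and KFG whenever the prime atoms have polynomial dynamic programs of a standard form. For MWIS without a capacity, polynomial decomposition schemes of this kind were developed by Conforti, Gerards and Pashkovich [8].
2. In Section 3 we show that each item needs to be exposed to error in only $\log_r n$ pieces. For $H$-minor free prime atoms this gives ratio $1+\gamma/\log\log n$ in polynomial time, and an efficient PTAS (EPTAS) with doubly exponential dependence on $1/\varepsilon$.
3. In Section 4 we prove matching lower bounds under Gap-ETH. We also show that $r\log r$ is the threshold for the survival of Baker-type schemes. Thus, under Gap-ETH, the transfer principle of [22] does not extend from FPTASs to PTASs. A three-dimensional grid with diagonals already gives a counterexample.
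4. In Section 5 we show that KFG with an augmented capacity suffers no such loss on any of the classes used in our lower bounds.

| prime atoms | KCG in polynomial time | KFG |
|---|---|---|
| bounded clique-width, chordal, or nearly so | FPTAS | FPTAS |
| $H$-minor free | ratio $1+\gamma/\log\log n$ | not treated |
| planar | ratio $1+\gamma/\log\log n$, tight | time $O^*(2^{O(1/\varepsilon)})$ † |
| subgraphs of the 3D grid with diagonals (coordinates given) | ratio $\exp(\gamma\sqrt{\log n}/\log\log n)$, tight | time $O^*(2^{O(1/\varepsilon^2)})$ † |

Table 1: Here $\gamma>0$ is any constant, and "tight" means that it cannot be replaced by $o(1)$ under Gap-ETH. Entries marked † reach the optimal profit with capacity $(1+\varepsilon)c$.

### 1.1. Basic Definitions

We write $\log$ for the binary logarithm, $\alpha$ for the independence number and $\operatorname{tw}$ for treewidth. An algorithm has ratio $\rho$ if its profit is at least $OPT/\rho$. The notation $O^*$ hides a polynomial in the input length and $1/\varepsilon$. Hidden constants, including the degree of this polynomial, may depend on the graph class. Instances of bounded size are solved by enumeration. All graph classes are hereditary and contain the graphs with at most two vertices.

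**Definition.** *Prime atom*

A set $M\subseteq V(F)$ is a *module* of $F$ if every other vertex is adjacent to all or none of $M$. It is nontrivial if $1<|M|<|V(F)|$. A *clique separator* is a nonempty clique $K$ such that $F-K$ is disconnected. A *prime atom* has neither a nontrivial module nor a clique separator. For a class $\mathcal C$, let $\mathcal C^*$ consist of the graphs all of whose induced prime atoms belong to $\mathcal C$.

The class $\mathcal C^*$ is closed under substituting a graph for a vertex and under gluing two graphs along a clique. Indeed, an induced prime atom with at least three vertices of the resulting graph already occurs in one of the two constituents. In particular, $\mathcal C^*$ contains every graph whose prime graphs have their atoms in $\mathcal C$, which is the setting of [22].

**Definition.** *Fragile class (cf. Dvořák [12])*

Throughout, $f:\mathbb N\to\mathbb N$ is nondecreasing and $f(r)\ge r$. A class $\mathcal C$ is *$f$-fragile* if, given $Q\in\mathcal C$ and an integer $r\ge2$, one can compute in time polynomial in $|V(Q)|+r$ a nonempty list of vertex sets such that

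- every vertex belongs to at most a $1/r$ fraction of the sets, and
- deleting any one set leaves treewidth $O(f(r))$.

It is *$f$-edge-fragile* if the same holds for a list of edge sets, with every vertex incident to at most a $1/r$ fraction of them. Taking endpoints shows that $f$-edge-fragile classes are $f$-fragile.

We use four examples.

(a) *$H$-minor free graphs* are $f$-fragile with $f(r)=r$. By Demaine et al. [10, Theorem 3.1], their vertices can be partitioned in polynomial time into $r$ sets such that deleting any one leaves treewidth $O(r)$.

(b) *Planar graphs* are $f$-edge-fragile with $f(r)=r$. For each residue $j$ modulo $2r$, take the edges between breadth-first layers $i$ and $i+1$ with $i\equiv j$. Any $2r$ consecutive layers have treewidth $O(r)$, as in Baker's technique.

(c) Let $\mathcal G_3$ be the class of graphs whose vertices are points of $\mathbb Z^3$ and whose edges join only points at $\ell_\infty$-distance one. Given the coordinates, it is $f$-edge-fragile with $f(r)=r^2$. For each residue $j$ modulo $4r$, take the edges along which the first or second coordinate changes between $i$ and $i+1$ for some $i\equiv j$. Each remaining component lies in a column of cross-section $(4r)^2$. For inputs from $\mathcal G_3^*$ we always assume that a decomposition tree (Section 2.1) is supplied with coordinates for its leaves.

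(d) Call a vertex of degree at least three a *branch vertex*. Let $\mathcal S_f$ consist of the graphs that, for some $\ell\ge1$, have at most $f(\ell)$ branch vertices, pairwise at distance more than $2\ell$. This class is $f$-edge-fragile. If two branch vertices are at distance at most $2r$, then $\ell<r$, so the treewidth is at most $f(r)+2$ and nothing needs to be deleted. Otherwise, consider each path that joins two branch vertices through vertices of degree two. For $j=1,\dots,r$, put the edge between its $(2j-1)$th and $2j$th inner vertices into the $j$th set. Deleting one set leaves at most one branch vertex per component, and hence treewidth at most three.

## 2. Modular Decomposition and Clique Separators in Arbitrary Order

### 2.1. The decomposition tree

For a module $M$ of $F$, let $F/M$ arise by replacing $M$ with one new vertex $m$ having the same outside neighbors. For $J\subseteq V(F)$, put $J/M=J$ if $J\cap M=\emptyset$, and $J/M=(J\setminus M)\cup\{m\}$ otherwise.

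Each node of a *decomposition tree* is a pair $(F,R)$, where $R$ is a possibly empty clique of $F$. We often denote the node just by $F$. The root is $(G,\emptyset)$, and the leaves are prime atoms. Every other node is split by one of two rules.

**(S)** Partition $V(F)$ into a clique separator $K$ and nonempty sets $A,B$ with no edges between them, named so that $R\subseteq A\cup K$. The first child is $(F[A\cup K],R)$ and the second is $(F[B\cup K],K)$.

**(M)** Choose a nontrivial module $M$. The first child is $(F/M,R/M)$ and the second is $(F[M],R\cap M)$.

The size of the tree is bounded by the familiar device of counting non-edges.

**Lemma 1.** *For $n\ge2$, every decomposition tree has depth less than $n$ and at most $n^3$ leaves. Such a tree can be computed in polynomial time.*

**Proof.** A child has fewer vertices than its parent, but at least two. Let $\mu(F)$ be the number of non-edges of $F$, and put $\Phi(F)=|V(F)|-1+n\mu(F)$. Then $1\le\Phi(F)\le n^3$.

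Under (M) the children together have $|V(F)|+1$ vertices and at most $\mu(F)$ non-edges. Under (S) they have $|V(F)|+|K|$ vertices and at most $\mu(F)-1$ non-edges. In both cases their values of $\Phi$ sum to at most $\Phi(F)$, which bounds the number of leaves. Modules and clique separators can be found in polynomial time [19, 25]. □

Every vertex $u$ of a node represents a set $X(u)\subseteq V$. For an original vertex put $X(v)=\{v\}$, and for a vertex $m$ replacing $M$ put $X(m)=X(M)$, where $X(J)=\bigcup_{u\in J}X(u)$.

Within one node these sets are nonempty and disjoint. Two of them are joined in $G$ by all possible edges or by none, according to adjacency in the node. Hence every node is isomorphic to an induced subgraph of $G$, and the leaves belong to $\mathcal C$ if $G\in\mathcal C^*$. An independent set $I$ of $G$ gives the independent set

$$I_F=\{u\in V(F)\mid X(u)\cap I\ne\emptyset\}$$

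of $F$.

We call the vertices in $U_F=V(F)\setminus R$ *free*, and put $Y_F=X(U_F)$. Although leaves can overlap in complicated ways, their free parts are nested.

**Lemma 2.** *Let $L,L'$ be distinct leaves with $Y_L\cap Y_{L'}\neq\emptyset$. After possibly exchanging $L$ and $L'$, we have $Y_{L'}\subseteq X(u)$ for some $u\in U_L$.*

**Proof.** Under (S), and under (M) with $R\cap M\ne\emptyset$, the free sets of the children partition $U_F$. Under (M) with $R\cap M=\emptyset$, they are $(U_F\setminus M)\cup\{m\}$ and $M$. By induction, if $u$ is free in a descendant of a node $F$, then $X(u)$ is a union of sets $X(u')$ with $u'\in U_F$.

Let $F$ be the lowest common ancestor of $L$ and $L'$. The sets $Y$ of its two children intersect, so $F$ is split by (M) with $R\cap M=\emptyset$. Say $L'$ lies in the subtree of $F[M]$ and $L$ in that of $F/M$. Then $Y_{L'}\subseteq X(m)$. Some $u\in U_L$ has $X(u)\cap X(m)\ne\emptyset$. The first paragraph, applied to $F/M$, gives $X(m)\subseteq X(u)$. □

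### 2.2. Dynamic programming

We first specify the form of the dynamic programs at the leaves.

**Definition.** *Circuit*

A *circuit* for a graph $L$ is an acyclic digraph with a single sink, whose nodes (*gates*) hold families of vertex sets. A source holds $\{\emptyset\}$ or $\{\{v\}\}$ for a vertex $v$. Any other gate has two predecessors, holding $\mathcal A_1$ and $\mathcal A_2$, and holds either their *union* $\mathcal A_1\cup\mathcal A_2$ or their *product*

$$\{J_1\cup J_2\mid J_1\in\mathcal A_1,\ J_2\in\mathcal A_2\}.$$

A product is allowed only if the *supports* $\bigcup\mathcal A_1$ and $\bigcup\mathcal A_2$ are disjoint. All sets held by the sink must be independent in $L$. The circuit is *complete* if the sink holds all independent sets of $L$.

The usual dynamic program on a nice tree-decomposition is a complete circuit. For a tree node and an independent subset $J$ of its bag, a gate holds those sets of already forgotten vertices whose union with $J$ is independent. Using [16] to find the decomposition, we can therefore build a complete circuit for a graph of treewidth $k$ in time $2^{O(k)}n^{O(1)}$.

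Tarjan's method for MWIS [25] absorbs one side of a clique separator by subtracting weights. Knapsack tables cannot be subtracted, so we keep the absorbed side as a function on the clique.

Fix an integer $P\ge0$. A *table* is a map $\{0,\dots,P\}\to\mathbb Z\cup\{\infty\}$. Tables are compared and minimized entrywise, and multiplied by

$$(t\otimes t')(i)=\min_{0\le j\le i}\{t(j)+t'(i-j)\}.$$

This product is associative, commutative and monotone, and it distributes over minima. Let $e(i,z)$ have entry $z$ at position $i$ and $\infty$ elsewhere; if $i>P$, all its entries are $\infty$. The unit is $\mathbf 1=e(0,0)$.

A *factor* $(K,\varphi)$ consists of a clique $K$ and a table $\varphi(T)$ for every $T\subseteq K$ with $|T|\le1$. For a list $\Lambda$ of factors and an independent set $J$, put

$$\operatorname{val}_\Lambda(J)=\bigotimes_{(K,\varphi)\in\Lambda}\varphi(J\cap K).$$

The next lemma adapts the smoothing of circuits known from knowledge compilation [9].

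**Lemma 3.** *Suppose a circuit for $L$ has $s$ gates and its sink holds $\mathcal A$. Let $R$ be a clique and $T\subseteq R$. Then $\min\{\operatorname{val}_\Lambda(J)\mid J\in\mathcal A,\ J\cap R=T\}$ can be computed with $O(s(|\Lambda|+1))$ table operations.*

**Proof.** Enforce $J\cap R=T$ by one more factor on $R$, equal to $\mathbf 1$ at $T$ and to the all-$\infty$ table elsewhere. For a gate $g$ holding $\mathcal A_g$, let $\Lambda_g$ consist of the factors whose cliques meet the support of $g$. We compute

$$z_g=\min_{J\in\mathcal A_g}\operatorname{val}_{\Lambda_g}(J).$$

This is immediate at a source. Every set held by a gate is contained in a set held by the sink, and is therefore independent. Hence no edge joins the supports of the predecessors $g_1,g_2$ of a product gate $g$. No clique meets both supports, so $\Lambda_g$ is the disjoint union of $\Lambda_{g_1}$ and $\Lambda_{g_2}$, and $z_g=z_{g_1}\otimes z_{g_2}$. At a union gate,

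$$z_g=\min_{i=1,2}\Big(z_{g_i}\otimes\bigotimes_{(K,\varphi)\in\Lambda_g\setminus\Lambda_{g_i}}\varphi(\emptyset)\Big).$$

Finally, multiply the table of the sink by $\varphi(\emptyset)$ for all factors whose cliques miss its support. □

Suppose that every leaf $L$ has a circuit, not necessarily complete, whose sink holds $\mathcal A_L$. An independent set $I$ of $G$ is *admissible* if $I_L\in\mathcal A_L$ for all leaves $L$.

**Theorem 4.** *Let a decomposition tree, circuits for its leaves, and integers $a_v\ge0$ and $b_v$ for $v\in V$ be given. In time polynomial in $P$ and the size of these data, one can compute a list of independent sets $I'$ of $G$, each with $a(I')\le P$, such that for every admissible $I$ with $a(I)\le P$ some listed set satisfies*

$$a(I')=a(I)\qquad\text{and}\qquad b(I')\le b(I).$$

*The same holds if all sums are taken over the complements $V\setminus I$ and $V\setminus I'$.*

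**Proof.** We describe a procedure that receives a node $(F,R)$ and a list $\Lambda$ of factors on $F$. It returns a table $Z(T)$ for every $T\subseteq R$ with $|T|\le1$, and has two properties.

(i) For every finite entry $Z(T)(i)$, backtracking yields an independent set $J$ of $F$ with $J\cap R=T$ and $\operatorname{val}_\Lambda(J)(i)\le Z(T)(i)$.

(ii) Every admissible $I$ satisfies $Z(I_F\cap R)\le\operatorname{val}_\Lambda(I_F)$.

At a leaf we use Lemma 3. At an inner node we call the second child and then the first, and denote their answers by $Z_2$ and $Z_1$.

*Rule (S).* Let $\Lambda_2$ contain the factors whose cliques meet $B$; these cliques lie in $B\cup K$. Let $\Lambda_1$ contain the others. Call the second child with $\Lambda_2$. Call the first with $\Lambda_1$ and the additional factor $(K,Z_2)$, and return $Z=Z_1$.

The independent sets of $F$ are exactly the unions of independent sets $J_1,J_2$ of the children that agree on $K$. For these,

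$$\operatorname{val}_\Lambda(J_1\cup J_2)=\operatorname{val}_{\Lambda_1}(J_1)\otimes\operatorname{val}_{\Lambda_2}(J_2).$$

Properties (i) and (ii) follow by induction and monotonicity.

*Rule (M).* Factors whose cliques miss $M$ go to $\Lambda_1$ unchanged. Every other factor $(K,\varphi)$ is split in two. Its restriction to $K\cap M$ goes to $\Lambda_2$. The factor $(K/M,\varphi')$ goes to $\Lambda_1$, where $\varphi'(\{m\})=\mathbf 1$ and $\varphi'$ agrees with $\varphi$ otherwise.

Let $J_1$ be independent in $F/M$ and $J_2$ independent in $F[M]$. Then

$$
\begin{aligned}
\operatorname{val}_\Lambda(J_1)&=\operatorname{val}_{\Lambda_1}(J_1)&&\text{if }m\notin J_1,\\
\operatorname{val}_\Lambda\big((J_1\setminus\{m\})\cup J_2\big)&=\operatorname{val}_{\Lambda_1}(J_1)\otimes\operatorname{val}_{\Lambda_2}(J_2)&&\text{if }m\in J_1,
\end{aligned}\tag{1}
$$

and the sets on the left are independent in $F$. For the second identity, note that if a clique $K$ meets $M$, then all of $K\setminus M$ is adjacent to $m$ and is avoided by $J_1$. This identity also holds for $J_2=\emptyset$.

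Call the second child with $\Lambda_2$. If $R\cap M=\emptyset$, call the first child with $\Lambda_1$ and one more factor on $\{m\}$, equal to $Z_2(\emptyset)$ at $\{m\}$ and to $\mathbf 1$ at $\emptyset$. Return $Z=Z_1$. If $R\cap M\ne\emptyset$, call the first child with $\Lambda_1$ and return

$$
Z(T)=\begin{cases}
Z_1(T)&\text{if }\emptyset\ne T\subseteq R\setminus M,\\
Z_1(\{m\})\otimes Z_2(T)&\text{if }\emptyset\ne T\subseteq R\cap M,\\
\min\{Z_1(\emptyset),\ Z_1(\{m\})\otimes Z_2(\emptyset)\}&\text{if }T=\emptyset.
\end{cases}
$$

Property (i) follows by assembling the children's sets as in (1). For (ii), apply (1) to $J_1=I_{F/M}=I_F/M$ and $J_2=I_{F[M]}=I_F\cap M$.

At the root we use one factor on each singleton $\{v\}$, with $\varphi(\{v\})=e(a_v,b_v)$ and $\varphi(\emptyset)=\mathbf 1$. Then $\operatorname{val}_\Lambda(I)=e(a(I),b(I))$, and backtracking from the finite entries of $Z(\emptyset)$ gives the required list. For complements, exchange the two values of $\varphi$.

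Every node is called exactly once. A child receives at most one factor more than its parent, so all lists have length at most $2n$. The time bound follows from Lemmas 1 and 3. □

**Corollary 5.** *Given a decomposition tree and circuits for its leaves, one can compute a feasible solution of KCG whose profit is at least $p(I)/(1+\varepsilon)$ for every admissible $I$ with $w(I)\le c$. The time is polynomial in the size of the data and $1/\varepsilon$.*

**Proof.** Set the profits of items with $w_v>c$ to zero, and assume that the largest remaining profit $p_{\max}$ is positive. Apply Theorem 4 with $a_v=\lfloor np_v/(\varepsilon p_{\max})\rfloor$, $b_v=w_v$ and $P=\lceil n^2/\varepsilon\rceil$. The best feasible listed set $I'$ satisfies $p(I)\le p(I')+\varepsilon p_{\max}$. Return the better of $I'$ and a single item of profit $p_{\max}$. □

### 2.3. Applications

**Corollary 6.** *If complete circuits for the prime atoms in $\mathcal C$ can be built in polynomial time, then KCG and KFG have FPTASs on $\mathcal C^*$.*

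**Proof.** Every independent set is admissible, so Corollary 5 settles KCG. For KFG, use the complement version of Theorem 4 with $b=w$. Taking $a=0$ decides feasibility and finds a feasible solution if there is one. If $OPT>0$, guess the largest profit $p_{\max}$ in an optimal solution, give all more profitable items weight $c+1$ and profit zero, and scale as above. The loss is at most $\varepsilon p_{\max}\le\varepsilon\,OPT$. □

The hypothesis holds for chordal graphs, by using a tree-decomposition into cliques. It holds for bounded clique-width, by computing an expression [20] and grouping independent sets by the labels they use. It also holds for graphs that are *nearly* of these kinds, meaning that $L-N[v]$ is of that kind for every $v$. For these, take the union of $\{\emptyset\}$ and, over all $v$, the product of $\{\{v\}\}$ with a complete circuit for $L-N[v]$.

Note that Corollary 6 needs circuits. We make no claim for arbitrary pseudopolynomial algorithms on the prime atoms.

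## 3. KCG on Conflict Graphs with Fragile Prime Atoms

We now apply Baker's technique in every leaf. Deleting a vertex $u$ of a leaf discards all items in $X(u)$, and one item can occur in many leaves. To limit the loss we delete only free vertices, and only those that represent few items. The counting is an $r$-ary form of the heavy-light argument [24].

**Theorem 7.** *Let $\mathcal C$ be $f$-fragile. For every integer $r\ge2$ and every $\varepsilon>0$, KCG on $\mathcal C^*$ can be approximated in time $O^*(2^{O(f(r))})$ with ratio*

$$(1+\varepsilon)\exp\Big(\frac{2\log n}{r\log r}\Big).\tag{2}$$

**Proof.** Fix a decomposition tree. For a leaf $(L,R)$, call $u\in U_L$ *light* if $|X(u)|\le|Y_L|/r$. Fewer than $r$ free vertices are not light.

Compute the list of deletion sets for $L[U_L]$, and remove the vertices that are not light from every set. Call the resulting list $\mathcal D_L$. Every $D\in\mathcal D_L$ satisfies

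$$\operatorname{tw}(L[U_L]-D)\le O(f(r))+r=O(f(r)).$$

Let $\mathcal A_L$ consist of the independent sets of $L$ that avoid at least one member of $\mathcal D_L$. To obtain a circuit for $\mathcal A_L$, take the product of $\{T\}$ with a complete circuit for

$$L[U_L\setminus(D\cup N(T))],\tag{3}$$

and form the union over all $D\in\mathcal D_L$ and all $T\subseteq R$ with $|T|\le1$. This takes time $2^{O(f(r))}n^{O(1)}$. The algorithm applies Corollary 5 to these circuits. It remains to show that a good admissible solution exists.

Say that a leaf $L$ *exposes* an item $v$ if $v\in X(u)$ for a light $u\in U_L$. In that case $r\le|Y_L|\le n$. Suppose two distinct leaves expose $v$. By Lemma 2 we can name them $L,L'$ so that $Y_{L'}\subseteq X(u)$ for some $u\in U_L$. This $u$ is the unique vertex of $L$ with $v\in X(u)$, so it is light, and $|Y_{L'}|\le|Y_L|/r$. Consequently, at most $\log_r n$ leaves expose $v$.

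Let $I^*$ be an optimal solution. Choose $D_L\in\mathcal D_L$ uniformly and independently for all leaves, and put

$$I=I^*\setminus\bigcup_L X(D_L).$$

The set $I$ is feasible. It is admissible because $I_L\cap D_L=\emptyset$ for every leaf $L$. An item can be removed only by a leaf that exposes it, and each such leaf removes it with probability at most $1/r$. Hence

$$\mathbb E[p(I)]\ge(1-1/r)^{\log_r n}\,OPT\ge\exp\Big(-\frac{2\log n}{r\log r}\Big)\,OPT.$$

Some choice attains at least this value, and Corollary 5 gives (2). Randomness is used only in the analysis. □

**Corollary 8.** *Fix a graph $H$. On graphs whose induced prime atoms are $H$-minor free, KCG has*

1. *a polynomial time algorithm with ratio $1+\gamma/\log\log n$, for every fixed $\gamma>0$;*
2. *an EPTAS with running time $O^*(2^{2^{O(1/\varepsilon)}})$.*

**Proof.** Here $f(r)=r$. For the first claim take $\varepsilon=1/n$ and $r=\lceil\beta\log n\rceil$, with a sufficiently large constant $\beta\ge1$. The exponent in (2) is at most $2/(\beta\log\log n)$, and $2^{O(r)}$ is polynomial.

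For the second claim take $r=\max\{\lceil\log n\rceil,2^{\lceil1/\varepsilon\rceil}\}$. The exponent in (2) is at most $2/\log r\le2\varepsilon$, and $2^{O(r)}\le 2^{2^{O(1/\varepsilon)}}n^{O(1)}$. It remains to rescale $\varepsilon$. □

**Corollary 9.** *If $\mathcal C$ is $f$-fragile with $f(r)=O(r\log r)$, then KCG has a PTAS on $\mathcal C^*$.*

**Proof.** Take the least $r\ge2$ with $r\log r\ge(\log n)/\varepsilon$. The ratio is $1+O(\varepsilon)$ and the running time is $O^*(n^{O(1/\varepsilon)})$. □

**Corollary 10.** *For every fixed $\gamma>0$, KCG on $\mathcal G_3^*$, with coordinates given, can be approximated in polynomial time within $\exp(\gamma\sqrt{\log n}/\log\log n)$.*

**Proof.** Take $\varepsilon=1/n$ and $r=\lceil\beta\sqrt{\log n}\rceil$ for a sufficiently large constant $\beta$. Then $2^{O(r^2)}$ is polynomial, and the exponent in (2) is at most $4\sqrt{\log n}/(\beta\log\log n)$. □

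## 4. Matching Lower Bounds

The results of this section hold already for MIS, and their instances are built from graphs in $\mathcal C$ by substitution alone.

Gap-ETH [11, 17] states that, for some positive constants $\delta_0,\eta_0$, no algorithm with running time $O(2^{\delta_0\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates an $\eta_0$ fraction of the clauses.

The standard linear-size reductions [21] transfer this gap to MIS on graphs of bounded degree. To lower the degree to three, replace a vertex of degree $q>3$ by a path with $2q-1$ vertices whose odd-numbered vertices receive one of its edges each. This raises $\alpha$ by exactly $q-1$. Thus Gap-ETH implies:

> **(G)** There are rational $\delta,\eta\in(0,1)$ such that no algorithm with running time $O(2^{\delta N})$, given an $N$-vertex graph $G_0$ of maximum degree three and an integer $k$, distinguishes $\alpha(G_0)\ge k$ from $\alpha(G_0)\le k-\eta N$.

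The following lemma is a parameterized form of the amplification used in [5].

**Lemma 11.** *Assume Gap-ETH. For every $d$ there is a constant $\kappa>0$ with the following property. Let $1\le g(N)\le N^2$ for large $N$. Suppose that, for large $N$, every $N$-vertex graph $G_0$ of maximum degree three can be transformed in polynomial time into a graph $Q\in\mathcal C$ and an integer $\sigma$ with*

$$N\le|V(Q)|\le N g(N),\qquad\alpha(Q)=\alpha(G_0)+\sigma.$$

*Then no algorithm for MIS on $\mathcal C^*$ with running time $O(n^d)$ has a ratio $\rho(n)$ satisfying*

$$\ln\rho(n)\le\frac{\kappa N}{g(N)\log N}\qquad\text{whenever $N$ is large and }\kappa N\le\log n\le N.\tag{4}$$

**Proof.** Let $Q^1=Q$, and obtain $Q^{t+1}$ by substituting a copy of $Q$ for every vertex of $Q^t$. Then $Q^t\in\mathcal C^*$, it has $n=|V(Q)|^t$ vertices, and $\alpha(Q^t)=\alpha(Q)^t$.

By contracting the copies of $Q$ one at a time and then decomposing each copy, we obtain a decomposition tree whose leaves are explicitly given induced subgraphs of $Q$. In particular, coordinates for $Q$ give coordinates for the leaves. After increasing $d$ to an absolute constant if necessary, we can build all of this from $Q$ in time $O(n^d)$.

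Put $\kappa=\eta\delta/(7d)$ and $t=\lfloor\delta N/(d\log|V(Q)|)\rfloor$. Since $\log|V(Q)|\le3\log N$, for large $N$ we have

$$\frac{\delta N}{2d}\le\log n\le\frac{\delta N}{d},\qquad t\ge\frac{\delta N}{6d\log N}.$$

Suppose that an algorithm as in (4) exists. Running it on $Q^t$ takes total time $O(2^{\delta N})$, and (4) gives $\ln\rho(n)<\eta t/g(N)$.

Let $k'=k+\sigma$. We may assume $\eta N<k'\le|V(Q)|$, since otherwise one of the two cases in (G) is impossible. If $\alpha(G_0)\le k-\eta N$, the algorithm returns at most $(k'-\eta N)^t$ vertices. If $\alpha(G_0)\ge k$, the number of vertices it returns is at least

$$\frac{(k')^t}{\rho(n)}>(k')^te^{-\eta t/g(N)}\ge(k')^t\Big(1-\frac{\eta N}{k'}\Big)^t=(k'-\eta N)^t.$$

This distinguishes the two cases, contradicting (G). □

**Theorem 12.** *Assume Gap-ETH. For every $d$ there is $\gamma>0$ such that no algorithm with running time $O(n^d)$ approximates MIS within $1+\gamma/\log\log n$ on graphs whose induced prime atoms are planar. Consequently, this class admits neither ratio $1+o(1/\log\log n)$ in polynomial time nor an approximation scheme with running time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$.*

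**Proof.** Draw $G_0$ with $O(N^2)$ crossings. Garey, Johnson and Stockmeyer [15] give a fixed planar gadget that replaces a crossing and raises the vertex cover number by a fixed amount. It therefore also changes $\alpha$ by a fixed amount. Replacing all crossings, we can apply Lemma 11 with $g(N)=CN$ for a constant $C$.

The right side of (4) is then $\kappa/(C\log N)$. In the relevant range $\log\log n\ge\frac12\log N$, so $\gamma=\kappa/(2C)$ proves the first claim.

A scheme with running time $2^{2^{o(1/\varepsilon)}}n^{d-1}$, run with $\varepsilon=\gamma/\log\log n$, would take time $2^{(\log n)^{o(1)}}n^{d-1}=O(n^d)$. This contradicts the first claim. □

In the next two proofs we use Poljak's observation [23] that subdividing an edge twice raises $\alpha$ by one.

**Theorem 13.** *Assume Gap-ETH. For every $d$ there is $\gamma>0$ such that no algorithm with running time $O(n^d)$ approximates MIS on $\mathcal G_3^*$ within $\exp(\gamma\sqrt{\log n}/\log\log n)$, even with coordinates given.*

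**Proof.** By Eades, Symvonis and Whitesides [13], an $N$-vertex graph of maximum degree at most six can be drawn in polynomial time in a cubic grid of side $O(\sqrt N)$, with vertices at grid points and edges along internally disjoint grid paths. Draw $G_0$ in this way and scale by four. All paths now have even length.

On each path choose one original unit segment, say from $z$ to $z+x$, and a coordinate unit vector $y$ perpendicular to $x$. Insert the point $4z+2x+y$ between $4z+x$ and $4z+2x$. It is at $\ell_\infty$-distance one from both. Two of its coordinates are not divisible by four, so it lies on none of the scaled paths. The inserted points are distinct, since midpoints of distinct scaled segments are at $\ell_1$-distance at least four.

The resulting graph $Q\in\mathcal G_3$ has $O(N^{3/2})$ vertices and arises by subdividing each edge of $G_0$ an even number of times. Apply Lemma 11 with $g(N)=C\sqrt N$ for a constant $C$, and take $\gamma=\kappa/(2C)$. □

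**Theorem 14.** *Assume Gap-ETH, and let $f(r)/(r\log r)\to\infty$. Then MIS has no polynomial time algorithm with constant ratio on $\mathcal S_f^*$, although $\mathcal S_f$ is $f$-fragile.*

**Proof.** Suppose that a constant ratio $\rho>1$ is achieved in time $O(n^d)$. Take $\kappa$ from Lemma 11 and a rational $\lambda$ with $0<\lambda\le\kappa/(8\ln\rho)$. Put $\ell=\lceil\lambda N/\log N\rceil$. For large $N$ we have $\ell\log\ell\ge\lambda N/2$, and hence $f(\ell)\ge N$.

Subdividing every edge of $G_0$ exactly $2\ell$ times therefore gives a graph $Q\in\mathcal S_f$ with at most $4\ell N$ vertices. We may take $g(N)=8\lambda N/\log N$. The right side of (4) is then $\kappa/(8\lambda)\ge\ln\rho$, contradicting Lemma 11. □

On any $f$-fragile class itself, KCG has a PTAS: apply the FPTAS for bounded treewidth after deleting each set of the list, and keep the best result. Corollary 9 and Theorem 14 thus identify $r\log r$ as the growth rate up to which such a scheme is guaranteed to survive decomposition.

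## 5. The Knapsack Problem with Forcing Graph

Deciding the feasibility of KFG is NP-complete on planar graphs [22, Sec. 5.3], so we allow the capacity to be exceeded slightly. In this setting nesting causes no loss. The error made in a leaf can be charged to sets $X(u)$ that lie entirely in the optimal cover, and no further error arises inside such a set.

**Theorem 15.** *Let $\mathcal C$ be $f$-edge-fragile and let $r\ge2$ be an integer. Given a feasible instance of KFG on a graph in $\mathcal C^*$, one can compute in time $O^*(2^{O(f(r))})$ a vertex cover with profit at least $OPT$ and weight at most $(1+3/r)c$.*

**Proof.** Fix a decomposition tree. For a leaf $L$, give each $u\in U_L$ the weight $W(u)=w(X(u))$, and let $\tau_L$ be the minimum weight of a vertex cover of $L[U_L]$. Compute a vertex cover $S_L$ of $L[U_L]$ with $W(S_L)\le2\tau_L$ by [2].

For each edge set in the list for $L[U_L]$, consider the vertices of $S_L$ incident to it. These vertex sets have average weight at most $W(S_L)/r$. Let $D_L$ be one of minimum weight. It covers the corresponding edge set, so

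$$W(D_L)\le\frac{2\tau_L}{r},\qquad\operatorname{tw}(L[U_L]-D_L)=O(f(r)).\tag{5}$$

As in (3), build a circuit for the independent sets of $L$ that avoid $D_L$.

Let $S^*$ be an optimal solution and put $S=S^*\cup\bigcup_LX(D_L)$. Then $V\setminus S$ is admissible and $p(S)\ge OPT$. To bound $w(S)$, call a leaf *active* if $Y_L\not\subseteq S^*$. Only active leaves contribute to $S\setminus S^*$. For an active leaf $L$ let

$$S^*_L=\{u\in U_L\mid X(u)\subseteq S^*\}.$$

This is a vertex cover of $L[U_L]$, because $(V\setminus S^*)_L$ is independent. Hence $\tau_L\le w(X(S_L^*))$.

We claim that the sets $X(S^*_L)$ of distinct active leaves are disjoint. Suppose that an item $v$ lies in two of them. By Lemma 2 we can name the leaves $L,L'$ so that $Y_{L'}\subseteq X(u)$ for some $u\in U_L$. Since $v\in X(u)$, we have $u\in S^*_L$. Thus $Y_{L'}\subseteq S^*$, contradicting that $L'$ is active.

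All these disjoint sets lie in $S^*$, so (5) gives

$$w(S\setminus S^*)\le\frac2r\sum_{L\text{ active}}w(X(S^*_L))\le\frac2r\,w(S^*)\le\frac{2c}{r}.$$

Apply the complement version of Theorem 4 with $a_v=\lfloor rnw_v/c\rfloor$, $b_v=-p_v$ and $P=(r+2)n$. Since $a(S)\le P$, the complement of some listed set is a vertex cover with profit at least $OPT$. The complement of every listed set has weight at most $(P+n)c/(rn)=(1+3/r)c$. We return the most profitable one. □

**Corollary 16.** *For feasible instances of KFG, a vertex cover with profit at least $OPT$ and weight at most $(1+\varepsilon)c$ can be computed*

1. *in time $O^*(2^{O(1/\varepsilon)})$ if all induced prime atoms are planar;*
2. *in time $O^*(2^{O(1/\varepsilon^2)})$ on $\mathcal G_3^*$, with coordinates given;*
3. *in polynomial time on $\mathcal S_f^*$, for every $f$ and every fixed $\varepsilon>0$.*

The lower bounds of Section 4 do not use the capacity, so augmenting it does not help for KCG. On planar graphs with a strict capacity, KFG is the harder of the two problems. With an augmented capacity and under Gap-ETH, the order is reversed on all three classes of Corollary 16.
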